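# Decontamination without Joint Irreducibility: The Exact Trade-off between Noise and Reducibility

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a mutual contamination model, one samples from $L$ unknown mixtures of $L$ unknown base distributions and seeks to recover the latter. Multiclass classification with label noise is the main example. The standard guarantees require the base distributions to be jointly irreducible, or at least sufficiently scattered, however small the noise. We introduce an index of reducibility that vanishes exactly under joint irreducibility, and determine how it trades off against noise. For $L\ge3$, consider all models with index at most $\rho$ and an invertible mixing matrix that mislabels at most a fraction $\epsilon\in(0,1)$ of each sample. This class is identifiable up to relabeling if and only if
$$\rho+\frac{\epsilon}{1-\epsilon}<1\qquad\text{or}\qquad\rho<\frac12 .$$
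Under the first inequality, $L$ linear programs recover the base distributions, even in cases where sufficient scattering fails. For $\epsilon\le1/3$ the transition is all-or-nothing: beyond it, no estimator improves in the worst case by more than a constant factor on ignoring the noise. For $\epsilon\le 1/3$ we also give finite sample bounds, under a quantitative form of the reducibility condition. On a finite space, for fixed $L$ and $\rho\ge1/2$, they are matched by minimax lower bounds.

## 1 Introduction

Suppose that we observe $L$ independent samples, the $i$th drawn from
$$\tilde P_i=\sum_{j=1}^L\pi_{ij}P_j,\qquad\text{that is,}\qquad\tilde P=\Pi P. \tag{1}$$
The base distributions $P=(P_1,\dots,P_L)^T$ on a measurable space $\mathcal X$ are unknown, and so is the row-stochastic matrix $\Pi$. In classification with label noise, $P_j$ is the distribution of class $j$, and $\tilde P_i$ is that of the examples carrying label $i$. The *noise level*
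$$\epsilon(\Pi)=\max_i\,(1-\pi_{ii})$$
is the largest fraction of wrong labels in any of the samples.

Blanchard and Scott (2014) showed how to decontaminate this model under two assumptions. The first is that $\Pi$ is *recoverable*: its inverse has positive diagonal and nonpositive off-diagonal entries. The second is that $P$ is *jointly irreducible*: the only distributions in the span of the $P_j$ are their mixtures. On a finite space, this means that every class has an anchor point that no other class produces.

The second assumption asks as much of the classes when 1% of the labels are wrong as when 30% are. One would expect that less noise could be removed from less pure classes. We show that this is so as soon as there are three classes, and we find the exact rate of exchange.

### 1.1 Contributions

We define an index $\rho(P)$ by quantifying one of the characterizations of joint irreducibility. Write $s=\epsilon/(1-\epsilon)$ for the odds of a wrong label.

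1. **A convex method, and exactly when it works.** We allow negative weights in the residues of Blanchard and Scott. These *signed residues* recover $P$ for every $\Pi$ with noise level at most $\epsilon<1/2$ if $\rho(P)+s<1$. They fail for some such $\Pi$ if $\rho(P)+s>1$ (Theorem 1).
2. **The identifiability threshold.** For $L\ge3$, no method improves on this inequality when $\epsilon\le1/3$. For $\epsilon\ge1/3$ the threshold stays at $\rho=1/2$ (Theorem 2).
3. **Consistency.** Given a suitable sequence of VC classes, estimation is consistent throughout the identifiable region, up to relabeling if $\epsilon\ge1/2$. For $\epsilon<1/2$, classification is consistent as well (Theorem 3).
4. **Rates.** For $\epsilon\le1/3$, and when a VC class witnesses the reducibility condition, we bound the error of two rounds of linear programming (Theorem 4). On a finite space, for fixed $L$ and $\rho\ge1/2$, the minimax error is of order $\epsilon$ until the sample size reaches order $1/(\epsilon(1-\rho-s)^2)$. It then falls to the order achieved by our estimator (Theorem 5).

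For example, suppose there are ten equally likely classes, and each observation only narrows the class down to seven candidates. No posterior probability exceeds $1/7$, and the classes are neither jointly irreducible nor sufficiently scattered. Nevertheless, every mixing matrix with noise level below 20% can be recovered (Proposition 1 and Theorem 1).

### 1.2 Related work

The binary problem was solved under mutual irreducibility by Scott, Blanchard and Handy (2013). Katz-Samuels, Blanchard and Scott (2019) retain joint irreducibility and extend the multiclass theory to mixing matrices of full rank. Anchor points also underlie the estimator of Patrini et al. (2017). The recent finite sample bounds of de Juan et al. (2026) contain a bias term that stays positive when anchors are missing.

The main alternative is the *sufficiently scattered* condition from nonnegative matrix factorization (Huang et al., 2014). Under it, a nonconvex volume criterion identifies the model (Fu et al., 2015; Lin et al., 2015). Li et al. (2021) brought this criterion to label noise. Abdolali et al. (2024) and Barbarino et al. (2025) study it under stronger forms of scattering. The sufficiency of $\rho<1/2$ is an instance of this known argument. What is new is the region $\rho\ge1/2$, where scattering can fail, and the exact location of the boundary. Other approaches use structure of a different kind, such as the number of points on each facet (Abdolali and Gillis, 2021), clusterability (Zhu et al., 2021), or independent features (Kanamori et al., 2026).

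Several of our ingredients have precedents. Gillis (2012) subtracts nonnegative combinations of columns from one another, and shows that this recovers the factors when anchors exist. A signed residue is a single block step of a volume method such as that of Chan et al. (2009), started at the observed distributions. Together our programs maximize the trace of the inverse mixing matrix, whereas Sukhbaatar et al. (2015) penalize the trace of the noise matrix itself. At $\epsilon=1/3$, our counterexample reduces to the hexagon inscribed in two triangles (Laurberg et al., 2008).

**Notation.** We write $e_i$ for the standard basis vectors, $\mathbf 1$ for the vector of ones, and $P_k(h)=\int h\,dP_k$. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row. Throughout, $L\ge3$, $\Pi$ is invertible, and the $P_j$ are linearly independent. For the negative results, $\mathcal X$ must contain at least $L+6$ measurable points. Proofs are in the appendices.

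## 2 Reducibility

For distributions $F$ and $F'$, let $\kappa^*(F|F')=\max\{\kappa:F\ge\kappa F'\}$ be the largest proportion of $F'$ in $F$. Joint irreducibility says that $\kappa^*(F|F')=0$ whenever $F$ and $F'$ are mixtures of disjoint sets of classes. We allow this proportion to be positive, to the extent that $F$ is itself impure.

**Definition 1.** The *reducibility* $\rho(P)$ is the smallest $\rho\ge0$ such that
$$\kappa^*\Big(\sum_{j\in I}\mu_jP_j\ \Big|\ \sum_{j\notin I}\mu_jP_j\Big)\le\rho\,\Big(1-\max_{j\in I}\mu_j\Big)$$
for every nonempty proper subset $I$ of the classes and all $\mu_j\ge0$ with $\sum_{j\in I}\mu_j=\sum_{j\notin I}\mu_j=1$. If there is no such $\rho$, then $\rho(P)=\infty$.

Thus $\rho(P)=0$ is joint irreducibility. With two classes the index would be either $0$ or $\infty$, so the trade-off studied here is a multiclass phenomenon.

Define
$$K(P)=\{\gamma\in\mathbb R^L:\ \mathbf 1^T\gamma=1,\ \gamma^TP\text{ is a nonnegative measure}\},$$
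$$\sigma_i^+(\gamma)=\sum_{k\ne i}\max(\gamma_k,0),\qquad\sigma_i^-(\gamma)=\sum_{k\ne i}\max(-\gamma_k,0).$$

**Lemma 1.** *For $0\le\rho\le1$, the following are equivalent.*

*(a) $\rho(P)\le\rho$.*

*(b) $\sigma_i^-(\gamma)\le\rho\,\sigma_i^+(\gamma)$ for all $\gamma\in K(P)$ and all $i$.*

*(c) For every $i$ and every nonempty set $S$ of other classes, the vector equal to $0$ at $i$, to $1$ on $S$, and to $\rho$ elsewhere is a limit of vectors $(P_k(h))_{k\le L}$ with $h$ bounded and nonnegative.*

*If these conditions hold with $\rho<1$, linear independence of the $P_j$ is automatic.*

Condition (c) asks for subpopulations from which *one* class is absent, and in which the classes of $S$ are over-represented by a factor $1/\rho$. An anchor, by contrast, must exclude $L-1$ classes. For rates of convergence we will need a quantitative version of (c).

**Definition 2.** Let $\mathcal C$ be a class of sets containing $\emptyset$, and let $m>0$. We say that $P$ is *$(\rho,m,\xi)$-witnessed* by $\mathcal C$ if, for every $i$ and $S$ as in (c), some finite convex combination $h$ of indicators of sets in $\mathcal C$ satisfies
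$$P_i(h)\le\xi,\qquad P_k(h)\ge m\ \ (k\in S),\qquad P_k(h)\le\rho m\ \ (k\notin S,\ k\ne i).$$

Given $\gamma$ and $i$, take $S=\{k\ne i:\gamma_k<0\}$, with $h=0$ if this set is empty. Then
$$\gamma^TP(h)\le\xi\max(\gamma_i,0)+m\big(\rho\,\sigma_i^+(\gamma)-\sigma_i^-(\gamma)\big). \tag{2}$$
In particular, $\xi=0$ implies condition (b). A positive $\xi$ covers classes that are only approximately absent.

For comparison, sufficient scattering requires, in its dual form, the following property of the clean posterior $\eta(x)$:
$$y^T\eta(x)\ge0\ \text{ for all }x\quad\Longrightarrow\quad\|y\|_2\le\mathbf 1^Ty. \tag{3}$$

**Proposition 1.** *Let $1\le d\le L-2$. Let $\mathcal X$ consist of the $d$-element subsets of $\{1,\dots,L\}$, and let $P_i$ be uniform on those containing $i$. Then $\rho(P)=(d-1)/(L-2)$. If $d>L/2$, then (3) fails for every choice of positive class priors.*

The example in the introduction is $L=10$, $d=7$, for which $\rho(P)=3/4$.

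## 3 Identifiability

### 3.1 Signed residues

Consider the representations
$$\tilde P_i=(1-\kappa)G+\sum_{j\ne i}\nu_j\tilde P_j,\qquad\kappa=\sum_{j\ne i}\nu_j<1,$$
where $G$ is a distribution. The residue of Blanchard and Scott is the $G$ that maximizes $\kappa$ subject to $\nu_j\ge0$. We drop this sign constraint. Writing $G=c^T\tilde P$, so that $c_i=1/(1-\kappa)$, we obtain the linear program
$$\text{maximize }c_i\quad\text{over }c\in K(\tilde P). \tag{4}$$
If the maximizer is unique, we call $c^T\tilde P$ the $i$th *signed residue*. It equals $P_i$ exactly when $c^T$ is the $i$th row of $\Pi^{-1}$.

The mixing matrix enters the analysis through a single number. Let $w_{ki}=(\Pi^{-1})_{ii}-(\Pi^{-1})_{ki}$ for $k\neq i$. If all of these are positive, set
$$\theta(\Pi)=\min_i\ \frac{\min_{k\ne i}w_{ki}}{\max_{k\ne i}w_{ki}},$$
and otherwise set $\theta(\Pi)=0$.

**Proposition 2.** *(a) If $\rho(P)<\theta(\Pi)$, the signed residues are $P_1,\dots,P_L$.*

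*(b) If $\epsilon(\Pi)\le\epsilon<1/2$, then $\theta(\Pi)\ge1-s$.*

*(c) If $\Pi$ is recoverable and $\epsilon(\Pi)\le\epsilon<1$, then $\theta(\Pi)\ge1-\epsilon$.*

The next result shows that, for each individual $P$, the reducibility measures how much noise the signed residues can remove.

**Theorem 1.** *Let $0<\epsilon<1/2$ and $s=\epsilon/(1-\epsilon)$.*

*(a) If $\rho(P)+s<1$, the signed residues are $P_1,\dots,P_L$ for every $\Pi$ with $\epsilon(\Pi)\le\epsilon$.*

*(b) If $\rho(P)+s>1$, there are a $\Pi$ with $\epsilon(\Pi)\le\epsilon$ and an $i$ such that the $i$th row of $\Pi^{-1}$ does not solve (4).*

### 3.2 The threshold

We now ask whether any other method could do better. Let $\mathcal M(\rho,\epsilon)$ be the set of pairs $(\Pi,P)$ with $\rho(P)\le\rho$ and $\epsilon(\Pi)\le\epsilon$. We call it *identifiable* if $\Pi P$ determines $P$ within this set, up to relabeling.

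We use two measures of performance. For an estimate $A$ of $\Pi^{-1}$, the *remaining contamination* is
$$\ell(A,\Pi)=\tfrac12\|A\Pi-I\|_\infty .$$
If the rows of $A$ sum to one, this bounds the total variation distance between $(A\tilde P)_i$ and $P_i$ for every $i$. Ignoring the noise gives $\ell(I,\Pi)=\epsilon(\Pi)$. For a classifier $f$ we use the minmax error $R(f)=\max_iP_i(f\ne i)$, and write $R^*$ for its infimum.

**Theorem 2.** *Let $0<\epsilon\le1$, and define*
$$\rho^*(\epsilon)=\begin{cases}\dfrac{1-2\epsilon}{1-\epsilon}&\text{if }\epsilon\le1/3,\\[2mm]1/2&\text{if }\epsilon\ge1/3.\end{cases}$$

*(a) $\mathcal M(\rho,\epsilon)$ is identifiable if and only if $\rho<\rho^*(\epsilon)$.*

*(b) Suppose $\rho\ge\rho^*(\epsilon)$, and let $\bar\epsilon=\min(\epsilon,1/3)$. For every sample size, every estimator $\hat A$, and every discrimination rule $\hat f$,*
$$\sup_{\mathcal M(\rho,\epsilon)}\mathbb E\,\ell(\hat A,\Pi)\ge\frac{\bar\epsilon}6,\qquad\sup_{\mathcal M(\rho,\epsilon)}\big(\mathbb E\,R(\hat f)-R^*\big)\ge\frac{\bar\epsilon}5 .$$

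For $\epsilon\le1/3$ we have $\rho^*(\epsilon)=1-s$. The linear programs (4) therefore succeed right up to the point where every method fails.

For recoverable matrices, the original residues already tolerate a great deal of reducibility.

**Corollary 1.** *If $\Pi$ is recoverable and $\rho(P)+\epsilon(\Pi)<1$, then the ordinary residue of $\tilde P_i$ with respect to the other $\tilde P_j$ is $P_i$, and the maximizing weights are unique. Conversely, for $0<\epsilon<2/3$, the recoverable models in $\mathcal M(1-\epsilon+\epsilon^2,\epsilon)$ are not identifiable.*

The case $\rho(P)=0$ is Proposition 3 of Blanchard and Scott (2014).

## 4 Estimation and Classification

### 4.1 The estimator

Let $\hat P_j$ be the empirical distribution of $n$ independent draws from $\tilde P_j$. Let $\mathcal C$ be a countable class of sets containing $\emptyset$, with shatter coefficients $\mathbb S(\mathcal C,\cdot)$. For a failure probability $\beta$ and a radius $b>0$, put
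$$\tau=\frac4n\log\frac{8L\,\mathbb S(\mathcal C,2n)}{\beta},\qquad\Delta_i(C)=\sqrt{\tau\hat P_i(C)}+\tau+b\sqrt\tau,$$
$$\hat K_i=\big\{c:\ \mathbf 1^Tc=1,\ \ \|c-e_i\|_1\le b,\ \ c^T\hat P(C)\ge-\Delta_i(C)\ \text{ for all }C\in\mathcal C\big\}.$$
Each $\hat K_i$ is a polytope containing $e_i$. We define three estimates of $\Pi^{-1}$.

- The $i$th row of $\hat A$ maximizes $c_i$ over $\hat K_i$.
- The $i$th row of $\hat A'$ maximizes $c^T\hat A^{-1}e_i$ over $\hat K_i$. This takes signed residues a second time. If $\hat A$ is singular, set $\hat A'=\hat A$.
- $\hat A_{\rm vol}$ maximizes $|\det A|$ among matrices whose $i$th row is in $\hat K_i$ for every $i$. Its rows are then reordered to maximize the trace of the inverse.

The first two are computed by linear programs. None of the three uses $\rho$.

### 4.2 Consistency

Let $\mathcal C_n$ be increasing classes whose union approximates every measurable set, in the sense of symmetric difference, under every distribution. Take $\beta=n^{-2}$, assume that $\tau_n\to0$, and choose $b_n\to\infty$ with $b_n\sqrt{\tau_n}\to0$. Let $\mathcal F_n$ be classes of classifiers with decision regions in $\mathcal C_n$, such that $\inf_{\mathcal F_n}R\to R^*$. On Euclidean space, slowly refined dyadic partitions meet all of these requirements.

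**Theorem 3.** *The following hold almost surely.*

*(a) If $\rho(P)<\theta(\Pi)$, and in particular if $\rho(P)+s<1$, then $\hat A\to\Pi^{-1}$.*

*(b) If $\rho(P)<1/2$, then $\hat A_{\rm vol}\to\Pi^{-1}$ up to the order of the rows. If also $\epsilon(\Pi)<1/2$, no reordering is needed.*

*(c) If $A_n\to\Pi^{-1}$ and $\hat f$ minimizes $\max_i\big(1-\sum_j(A_n)_{ij}\hat P_j(f=i)\big)$ over $\mathcal F_n$, then $R(\hat f)\to R^*$.*

On such spaces, and for $0<\epsilon<1/2$, a consistent discrimination rule for $\mathcal M(\rho,\epsilon)$ therefore exists if and only if $\rho<\rho^*(\epsilon)$.

### 4.3 Rates

Even mixture proportion estimation has no distribution-free rate (Blanchard, Lee and Scott, 2010), so we turn to Definition 2. Let
$$g=1-\rho-s$$
be the distance to the sloped part of the boundary.

**Theorem 4.** *Let $\epsilon(\Pi)\le\epsilon\le1/3$ and $g>0$, and suppose that $P$ is $(\rho,m,\xi)$-witnessed by $\mathcal C$. Take $b=2\epsilon/(1-2\epsilon)$ and put*
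$$\omega=\frac{9\sqrt{\epsilon\tau}+5\tau+4\xi}{m}.$$
*With probability at least $1-\beta$, we have $\ell(\hat A,\Pi)\le\omega/g$. On the same event, if $\omega\le g(1-\rho)/18$, then*
$$\ell(\hat A',\Pi)\le\frac{2\omega}{1-\rho}.$$

For a class of VC dimension $V$, we have $\tau=O\big((V\log n+\log(L/\beta))/n\big)$. The number of classes enters the bounds only through $\tau$ and the witness parameters.

The second round removes the factor $1/g$, but only once the sample is large enough. The next theorem shows that this behavior belongs to the problem. Let $\mathcal X$ have $L+6$ points, and let $\mathcal C$ consist of all its subsets. Consider the models with $\epsilon(\Pi)\le\epsilon$ and with $P$ being $(\rho,1/6,0)$-witnessed. Let $r_n$ be the infimum of those $r$ for which some estimator achieves $\ell\le r$ with probability at least $4/5$ in each of these models.

**Theorem 5.** *Let $0<\epsilon\le1/3$ and $1/2\le\rho<1-s$. There are absolute constants $C_1,C_2$ such that:*

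*(a) if $n\epsilon g^2\le1/8$, then $\epsilon/6\le r_n\le\epsilon$;*

*(b) if $n\epsilon g^2\ge C_1L$, then*
$$\frac1{15(1-\rho)}\sqrt{\frac\epsilon n}\ \le\ r_n\ \le\ \frac{C_2}{1-\rho}\sqrt{\frac{L\epsilon}n}.$$

Close to the boundary, $g$ is much smaller than $\epsilon$. For fixed $L$, multiplying the sample size by a constant then takes the minimax error from order $\epsilon$ down to order $g$.

## 5 Discussion

Joint irreducibility is the endpoint $\rho=0$ of a scale on which noise can be traded for purity. When the noise is small, the usable range extends almost to $\rho=1$, and convex optimization suffices.

Three limitations should be noted. First, Theorem 2 concerns the classes $\mathcal M(\rho,\epsilon)$. A particular model beyond the threshold may still be identified through additional assumptions. Second, our linear programs have one constraint for each set in $\mathcal C$, so their cost depends on that class, and the estimator for the flat part of the boundary is not convex. Third, for recoverable matrices Corollary 1 locates the threshold only to within $\epsilon^2$.

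## A Proofs for Section 2

### A.1 Proof of Lemma 1

For $\gamma\in K(P)$, let $N=\sum_k\max(-\gamma_k,0)$, so that the positive entries sum to $1+N$. We show that (a) and (b) are each equivalent to
$$N\le\rho\,\big(1+N-\max_k\gamma_k\big)\qquad\text{for all }\gamma\in K(P). \tag{A.1}$$

Assume (a), and let $N>0$. Normalizing the positive and negative parts of $\gamma$ gives mixtures $F,F'$ of disjoint sets of classes with $F\ge\frac N{1+N}F'$. The largest weight in $F$ is $\max_k\gamma_k/(1+N)$, so Definition 1 gives (A.1).

Conversely, take $F,F'$ with weights $\mu$ as in Definition 1, and let $0<\alpha<\kappa^*(F|F')$. The coefficient vector of $(F-\alpha F')/(1-\alpha)$ lies in $K(P)$. For this vector, (A.1) reads $\alpha\le\rho(1-\max_{j\in I}\mu_j)$, which proves (a).

Next, $\sigma_i^-(\gamma)\le N$ and $\sigma_i^+(\gamma)\ge1+N-\max_k\gamma_k$, with equality in both when $\gamma_i$ is the largest entry. Hence (A.1) is equivalent to (b).

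(b) ⇒ (c): The dual of the cone $\{(P_k(h))_k:h\ge0\}$ is $\{\gamma:\gamma^TP\ge0\}$. The inequalities in (b) extend to this dual cone by scaling and, when $\mathbf 1^T\gamma=0$, by passing to the limit in $\gamma+te_1$ as $t\downarrow0$. The vector $w$ in (c) has $w_i=0$ and all other entries in $[\rho,1]$. So $w^T\gamma\ge\rho\sigma_i^+(\gamma)-\sigma_i^-(\gamma)\ge0$ on the dual cone, and the bipolar theorem gives (c).

(c) ⇒ (b): Take $S=\{k\ne i:\gamma_k<0\}$, which we may assume nonempty. Then $0\le w^T\gamma=\rho\sigma_i^+(\gamma)-\sigma_i^-(\gamma)$.

None of this used linear independence. If $v^TP=0$, then $\mathbf 1^Tv=0$ and $e_1\pm v\in K(P)$. Hence $\sigma_1^-(v)\le\rho\sigma_1^+(v)\le\rho^2\sigma_1^-(v)$. For $\rho<1$, this forces $v=0$. ∎

### A.2 Proof of Proposition 1

Here $\gamma^TP\ge0$ means that every $d$ entries of $\gamma$ have a nonnegative sum. Fix $i$, and suppose that $a\ge1$ of the entries outside $i$ are negative. Necessarily $a<d$. Average over the $d$-sets that avoid $i$ and contain these $a$ indices. This gives
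$$\sigma_i^-(\gamma)\le\frac{d-a}{L-1-a}\,\sigma_i^+(\gamma)\le\frac{d-1}{L-2}\,\sigma_i^+(\gamma).$$
Equality holds for $\gamma=(\mathbf 1-de_j)/(L-d)\in K(P)$ with $j\ne i$. This proves the first claim.

Now let the priors be proportional to $1/u_k$, scaled so that $\max_ku_k=u_j=1$. Put $x=\sum_{k\ne j}u_k\in(0,L-1]$. The vector $y=u-de_j$ satisfies the premise of (3), because $(\mathbf 1-de_j)^TP\ge0$. The conclusion of (3) would give
$$(d-1)^2+\frac{x^2}{L-1}\le\|y\|_2^2\le\big(x-(d-1)\big)^2 .$$
This implies $2(d-1)\le x(L-2)/(L-1)\le L-2$, that is, $d\le L/2$. ∎

## B Proofs for Section 3

### B.1 A stability lemma

**Lemma B.1.** *Let $0\le\rho<\theta\le1$, $W>0$ and $\omega\ge0$. Suppose that $a\in\mathbb R^L$ satisfies $\theta W\le a_i-a_k\le W$ for all $k\ne i$. If*
$$\mathbf 1^T\gamma=1,\qquad a^T\gamma\ge a_i,\qquad\sigma_i^-(\gamma)\le\rho\,\sigma_i^+(\gamma)+\omega,$$
*then $\frac12\|\gamma-e_i\|_1\le\omega/(\theta-\rho)$.*

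*Proof.* Write $\sigma^\pm=\sigma_i^\pm(\gamma)$. We have
$$0\ge a_i-a^T\gamma=\sum_{k\ne i}(a_i-a_k)\gamma_k\ge W(\theta\sigma^+-\sigma^-).$$
Thus $\theta\sigma^+\le\sigma^-\le\rho\sigma^++\omega$. It follows that $\sigma^+\le\omega/(\theta-\rho)$ and $\sigma^-\le\theta\omega/(\theta-\rho)$. Since $\gamma_i-1=\sigma^--\sigma^+$, we have $\|\gamma-e_i\|_1=2\max(\sigma^+,\sigma^-)$. ∎

### B.2 Proof of Proposition 2

Fix $i$, and let $a=\Pi^{-1}e_i$. The map $c\mapsto\gamma=\Pi^Tc$ is a bijection from $K(\tilde P)$ onto $K(P)$. It satisfies $c_i=a^T\gamma$, and it sends the $i$th row of $\Pi^{-1}$ to $e_i$. Program (4) therefore maximizes $a^T\gamma$ over $K(P)$.

*Point (a):* By Lemma 1 and Lemma B.1 with $\omega=0$, the only $\gamma\in K(P)$ with $a^T\gamma\ge a_i$ is $e_i$.

*Point (b):* For $k\ne i$, the $k$th equation of $\Pi a=e_i$ is
$$a_k=-\sum_{l\ne k}\frac{\pi_{kl}}{\pi_{kk}}\,a_l. \tag{B.1}$$
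The weights are nonnegative and sum to at most $s<1$. Hence $|a_k|\le s\max_l|a_l|$, and the maximum is attained at $l=i$. (This step is classical; see Ostrowski, 1952.) Since $\pi_{ii}>1/2$, the $i$th equation forces $a_i>0$. So $a_l\ge-sa_i$ for all $l$, and substituting this into (B.1) gives $a_k\le s^2a_i$. Therefore
$$(1-s^2)a_i\le a_i-a_k\le(1+s)a_i\qquad(k\ne i),$$
and the ratio of the two bounds is $1-s$.

*Point (c):* Now $a_i>0$ and $a_l\le0$ for $l\ne i$. By (B.1), $|a_k|\le\pi_{ki}a_i/\pi_{kk}\le sa_i$. Hence $a_i\le a_i-a_k\le(1+s)a_i$, and $1/(1+s)=1-\epsilon$. ∎

### B.3 Proof of Theorem 1

Point (a) follows from Proposition 2.

For point (b), Lemma 1 provides $\gamma\in K(P)$ and $i$ with $\sigma_i^-(\gamma)>(1-s)\sigma_i^+(\gamma)$. Let $S=\{k\ne i:\gamma_k<0\}$, and choose $j\in S$. Define the rows of $\Pi$ as follows:

- row $i$ is $e_i$;
- row $k$ is $(1-\epsilon)e_k+\epsilon e_i$ for $k\in S$;
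- every other row $k$ is $(1-\epsilon)e_k+\epsilon e_j$.

Then $a=\Pi^{-1}e_i$ equals $1$ at $i$, $-s$ on $S$, and $s^2$ elsewhere. Consequently
$$a^T\gamma-a_i=(1+s)\big(\sigma_i^-(\gamma)-(1-s)\sigma_i^+(\gamma)\big)>0. \qquad ∎$$

### B.4 A pair of models

All our lower bounds start from three classes on a finite set, with mass functions $p_1,p_2,p_3$. We *pad* such a model to $L$ classes by making each $P_l$, $l>3$, a point mass at a new point $x_l$, observed without noise.

**Lemma B.2.** *Let $\rho<1$. Suppose that for each ordering $(i,j,k)$ of $\{1,2,3\}$ there is a point $x$ with*
$$p_i(x)=0,\qquad p_j(x)\ge1/6,\qquad p_k(x)\le\rho\,p_j(x).$$
*Then the padded model is $(\rho,1/6,0)$-witnessed by the class of all subsets. In particular, $\rho(P)\le\rho$.*

*Proof.* The convex combinations of indicators are all functions with values in $[0,1]$. Given $i$ and $S$, let $S_0=S\cap\{1,2,3\}$.

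If $|S_0|=3$, then $i>3$, and we set $h=1/6$ on the original points. Otherwise choose $i'\in\{1,2,3\}\setminus S_0$, taking $i'=i$ if $i\le3$. For each $j\in S_0$, let $x$ be the point for the ordering $(i',j,k)$ and set $h(x)=1/(6p_j(x))$. These points are distinct because $\rho<1$.

In both cases, set $h(x_l)=1/6$ for $l\in S$ with $l>3$, and $h=0$ elsewhere. This $h$ satisfies Definition 2. ∎

Now let $0<\epsilon\le1/3$ and $1/2\le\rho\le1-s$. Put
$$g=1-\rho-s,\qquad z=\rho+s,\qquad y=1-sz.$$
Let $T$ be the cyclic shift on $\mathbb R^3$, $(Tv)_k=v_{k+1}$, and define
$$\Pi^\pm=(1-\epsilon)(I+sT^{\pm1}).$$
The space has nine points, three of each of the types in the following table.

| Type | $v^+$ | $v^-$ | $(I+sT)v^+$ | $(I+sT^{-1})v^-$ |
|---|---|---|---|---|
| 1 | $(0,\rho,1)$ | $(0,z,y)$ | $(s\rho,z,1)$ | $(sy,z,1)$ |
| 2 | $(0,y,z)$ | $(0,1,\rho)$ | $(sy,1,z)$ | $(s\rho,1,z)$ |
| 3 | $(0,1,s)$ | $(s,1,0)$ | $(s,1+s^2,s)$ | $(s,1+s^2,s)$ |

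At the three points of a given type, the vector $(p_1^\pm,p_2^\pm,p_3^\pm)$ equals $v^\pm/Z$, $Tv^\pm/Z$ and $T^2v^\pm/Z$. The normalizer
$$Z=2+\rho+s+y+z\in[7/2,\,5]$$
is the same for every class and for both signs. Since $T$ commutes with $\Pi^\pm$, the last two columns and their shifts give the observed mass functions, up to the factor $(1-\epsilon)/Z$.

Since $s\le1/2\le\rho$, Lemma B.2 applies to both models. For $P^+$ use types 1 and 3, and for $P^-$ use types 2 and 3. We pad the models and keep the same notation.

For each $j\le3$, the distributions $\tilde P_j^+$ and $\tilde P_j^-$ differ only by exchanging two masses, $\epsilon\rho/Z$ and $\epsilon y/Z$. As $y-\rho=(1+s)g\le3g/2$,
$$\mathrm{KL}(\tilde P_j^+\|\tilde P_j^-)=\frac\epsilon Z(y-\rho)\log\frac y\rho\le\frac{\epsilon(y-\rho)^2}{Z\rho}\le\frac43\,\epsilon g^2. \tag{B.2}$$
In particular, $\Pi^+P^+=\Pi^-P^-$ when $g=0$.

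We also record a separation inequality. If $\epsilon(\Pi),\epsilon(\Pi')\le1/3$, then both inverses have norm at most $3$, by the Neumann series. Using $\Pi-\Pi'=\Pi(\Pi'^{-1}-\Pi^{-1})\Pi'$ and $A-\Pi^{-1}=(A\Pi-I)\Pi^{-1}$, we get, for every $A$,
$$\|\Pi-\Pi'\|_\infty\le6\big(\ell(A,\Pi)+\ell(A,\Pi')\big). \tag{B.3}$$

### B.5 Proof of Theorem 2

*Sufficiency in (a).* If $\epsilon\le1/3$ and $\rho<1-s$, the signed residues recover $P$ by Theorem 1.

Suppose instead that $\rho(P)<1/2$. For $\gamma\in K(P)$ with $N>0$, (A.1) gives $\max_k\gamma_k<1-N$. Hence
$$\|\gamma\|_2^2\le(1+N)\max_k\gamma_k+N^2<1.$$
If $N=0$, then $\|\gamma\|_2<1$ unless $\gamma$ is a basis vector. By Hadamard's inequality,
$$\text{if the rows of }U\text{ lie in }K(P)\text{ and }|\det U|\ge1,\text{ then }U\text{ is a permutation matrix.} \tag{B.4}$$
Now let $\Pi P=\Pi'P'$, with both reducibilities below $1/2$. The matrix $U=\Pi'^{-1}\Pi$ has rows in $K(P)$, and $U^{-1}$ has rows in $K(P')$. One of the two has determinant at least $1$ in absolute value, so $U$ is a permutation matrix.

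*Necessity in (a).* Use the pair of Section B.4 with noise level $\bar\epsilon$ and $g=0$. Both models lie in $\mathcal M(\rho,\epsilon)$ and generate the same data. If $P^-$ were a relabeling of $P^+$, linear independence would make $\Pi^+$ a column permutation of $\Pi^-$. Both matrices have diagonal entries above $1/2$, so they would be equal, which they are not.

*Point (b).* We have $\|\Pi^+-\Pi^-\|_\infty=2\bar\epsilon$, so (B.3) gives the first bound.

For the second, write $s=\bar\epsilon/(1-\bar\epsilon)$. In either model, the maximum likelihood classifier makes the same error on classes $1,2,3$, by cyclic symmetry, and no error on the other classes. Bounding the maximum in $R(f)$ from below by the average over these three classes, we obtain
$$R^\pm(f)-R^{*\pm}\ge\frac13\sum_x\Big(\max_kp_k^\pm(x)-p^\pm_{f(x)}(x)\Big),$$
where $x$ ranges over the nine points.

At each of the six points of types 1 and 2, the two likelihood vectors are a common shift of $(0,1-s,1)/Z$ and $(0,1,1-s)/Z$. Whatever the value of $f(x)$, the two summands at that point add up to at least $s/Z$. The two excess errors therefore add up to at least $2s/Z\ge2\bar\epsilon/5$. Take expectations under the common law of the data. ∎

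### B.6 Proof of Corollary 1

By Proposition 2, the $i$th row of $\Pi^{-1}$ is the unique solution of (4). Recoverability says that the corresponding weights $\nu_j$ are nonnegative. They are therefore also the unique solution of the constrained problem.

For the converse, choose $q\in(0,1)$ with $1+q+q^2=1/(1-\epsilon)$. Take $P^\pm$ from Section B.4 with $s=q/(1+q)$ and $g=0$, and replace the mixing matrices by
$$(1-\epsilon)(I+qT^{\pm1}+q^2T^{\pm2})=(1-\epsilon)\big(q^2\mathbf 1\mathbf 1^T+(1-q^2)(I+sT^{\pm1})\big).$$
These have noise level $\epsilon$. Their inverses are $(I-qT^{\pm1})/(1-q)$, so they are recoverable.

We know that $(I+sT)P^+=(I+sT^{-1})P^-$. Multiplying by $\mathbf 1^T$ gives $\mathbf 1^TP^+=\mathbf 1^TP^-$. The two new models therefore still generate the same data, and they continue to do so after padding. Finally,
$$\rho(P^\pm)\le\frac1{1+q}=1-\epsilon+\epsilon^2\,\frac{1+q+q^2}{(1+q)^3}\le1-\epsilon+\epsilon^2. \qquad ∎$$

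## C Proofs for Section 4

### C.1 The feasible sets

We use the relative deviation inequalities of Vapnik and Chervonenkis (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a distribution $Q$ with empirical version $\hat Q$, put $t=\frac4n\log(4\,\mathbb S(\mathcal C,2n)/\delta)$. Then each of the bounds
$$Q(C)-\hat Q(C)\le\sqrt{tQ(C)},\qquad\hat Q(C)-Q(C)\le\sqrt{t\hat Q(C)}$$
holds uniformly over $\mathcal C$ with probability at least $1-\delta$.

Take $\delta=\beta/(2L)$. On an event $E$ of probability at least $1-\beta$, we have for all $j$ and all $C\in\mathcal C$
$$|\hat P_j(C)-\tilde P_j(C)|\le\sqrt{\tau\max\big(\hat P_j(C),\tilde P_j(C)\big)}.$$
This implies $\big|\hat P_j(C)^{1/2}-\tilde P_j(C)^{1/2}\big|\le\sqrt\tau$. So the deviation is at most $\sqrt\tau$, and also at most $\sqrt{\tau\hat P_j(C)}+\tau$. Writing $c=e_i+(c-e_i)$, we find that
$$|c^T(\hat P-\tilde P)(C)|\le\Delta_i(C)\qquad\text{whenever }\|c-e_i\|_1\le b.$$
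Two facts follow on $E$.

**(F1)** If $b\ge\|\Pi^{-1}-I\|_\infty$, the $i$th row of $\Pi^{-1}$ belongs to $\hat K_i$.

**(F2)** For every $c\in\hat K_i$ and $C\in\mathcal C$,
$$c^T\tilde P(C)\ge-2\Delta_i(C)\ge-2\Big(\sqrt{\tau\tilde P_i(C)}+2\tau+b\sqrt\tau\Big).$$

### C.2 Proof of Theorem 3

By the Borel–Cantelli lemma, almost surely $E$ holds for all large $n$. Since $b_n\to\infty$, (F1) applies eventually.

Consider any sequence $c_n\in\hat K_i$. By (F2), $\liminf c_n^T\tilde P(C)\ge0$ for every $C\in\bigcup_n\mathcal C_n$. If the sequence were unbounded, then $c_n/\|c_n\|_1$ would have a limit point $u\ne0$ with $\mathbf 1^Tu=0$ and $u^T\tilde P(C)\ge0$ on this union. By the approximation property applied to $\frac1L\sum_j\tilde P_j$, the measure $u^T\tilde P$ would be nonnegative. Its total mass is zero, so it would vanish, contradicting linear independence. The sequence is therefore bounded, and the same approximation argument shows that its limit points lie in $K(\tilde P)$.

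*Point (a):* By (F1), every limit point of the $i$th row of $\hat A$ has $i$th entry at least $(\Pi^{-1})_{ii}$. By Proposition 2, it is the $i$th row of $\Pi^{-1}$.

*Point (b):* By (F1), every limit point $A$ of $\hat A_{\rm vol}$ has $|\det(A\Pi)|\ge1$. The rows of $A\Pi$ lie in $K(P)$, so (B.4) shows that $A\Pi$ is a permutation matrix. If $\epsilon(\Pi)<1/2$, the identity is the unique column permutation maximizing the trace of $\Pi$. The reordering step is then eventually correct.

*Point (c):* On $E$, for all $f\in\mathcal F_n$ and all $i$,
$$\Big|\sum_j(A_n)_{ij}\hat P_j(f=i)-P_i(f=i)\Big|\le\|A_n\|_\infty\sqrt{\tau_n}+\|A_n\Pi-I\|_\infty .$$
The right side tends to zero, and $R(\hat f)-\inf_{\mathcal F_n}R$ is at most twice this quantity. ∎

### C.3 Proof of Theorem 4

We work on $E$. Since $\|\Pi-I\|_\infty\le2\epsilon$, the Neumann series gives $\|\Pi^{-1}-I\|_\infty\le b$, so (F1) applies.

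Let $c\in\hat K_i$ and $\gamma=\Pi^Tc$, and let $h$ be the witness used in (2). Then $\tilde P_i(h)\le\epsilon+\xi$ and $\gamma_i\le\|c\|_1\le1+b\le3$. Average (F2) over the sets that make up $h$, using concavity of the square root, and combine the result with (2):
$$m\big(\sigma_i^-(\gamma)-\rho\,\sigma_i^+(\gamma)\big)\le3\xi+2\sqrt{\tau(\epsilon+\xi)}+4\tau+2b\sqrt\tau .$$
We have $2\sqrt{\tau\xi}\le\tau+\xi$ and $2b\le12\epsilon\le7\sqrt\epsilon$. Therefore
$$\sigma_i^-(\gamma)\le\rho\,\sigma_i^+(\gamma)+\omega\qquad\text{for all }c\in\hat K_i. \tag{C.1}$$

*First round.* Let $c$ be the $i$th row of $\hat A$, so that $\gamma$ is the $i$th row of $\hat A\Pi$. With $a=\Pi^{-1}e_i$, (F1) gives $a^T\gamma=c_i\ge a_i$. By Proposition 2(b) and (C.1), Lemma B.1 applies with $\theta=1-s$. It yields $\ell(\hat A,\Pi)\le\omega/g$.

*Second round.* Put $\Gamma=\hat A\Pi$ and $t=\omega/g\le(1-\rho)/18$. Then $\|\Gamma-I\|_\infty\le2t\le1/9$, so $\Gamma$ is invertible and
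$$\|\Gamma^{-1}-I\|_\infty\le\frac{2t}{1-2t}\le\zeta:=\frac{1-\rho}8 .$$
The objective is now $c^T\hat A^{-1}e_i=a^T\gamma$, with $a=\Gamma^{-1}e_i$. By (F1), its maximum is at least $a_i$. All differences $a_i-a_k$ with $k\ne i$ lie in $[1-2\zeta,1+2\zeta]$. So Lemma B.1 applies with $\theta=1-4\zeta=(1+\rho)/2$, and gives $\ell(\hat A',\Pi)\le2\omega/(1-\rho)$. ∎

### C.4 Proof of Theorem 5

*Upper bounds.* In (a), use the estimator $I$. In (b), apply Theorem 4 with $m=1/6$, $\xi=0$ and $\beta=1/5$. Here $\mathbb S(\mathcal C,2n)\le2^{L+6}$, so $\tau\le16L/n\le16\epsilon g^2/C_1$. For large $C_1$ we have $\tau\le\epsilon$, and hence
$$\omega\le84\sqrt{\epsilon\tau}\le\frac{336\,\epsilon g}{\sqrt{C_1}}\le\frac{g(1-\rho)}{18},$$
where we used $\epsilon\le s\le1-\rho$. The bound for $\hat A'$ gives the claim, with $C_2=672$.

*Lower bounds.* Suppose that two models in the class have data distributions with Kullback–Leibler divergence at most $1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. If $r<\|\Pi^+-\Pi^-\|_\infty/12$, then by (B.3) the events $\{\ell(\cdot,\Pi^\pm)\le r\}$ are disjoint. They cannot both have probability $4/5$ under their respective models. Hence
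$$r_n\ge\|\Pi^+-\Pi^-\|_\infty/12. \tag{C.2}$$

*Point (a):* Use the pair of Section B.4. By (B.2), the total divergence is at most $4n\epsilon g^2\le1/2$. So (C.2) gives $r_n\ge\epsilon/6$.

*Point (b):* Put
$$\lambda=\frac{3\rho-1}2,\qquad Z=2(1+\lambda),\qquad t=\frac1{5(1-\rho)}\sqrt{\frac\epsilon n},\qquad u=\frac t{1-\epsilon}.$$
Then $\lambda\ge1/4$ and $5/2\le Z\le4$. Since $n\epsilon(1-\rho)^2\ge1$, we have $t\le\epsilon/5$ and $u\le(1-\rho)/5$.

Take six points, at which $(p_1,p_2,p_3)$ runs through the permutations of $(0,\lambda,1)/Z$. In both models keep $p_2$ and $p_3$, and replace $p_1$ by
$$p_1^\pm=p_1\mp u\,(p_2-p_3)\,\mathbf 1_{\{p_1>0\}}.$$
This is nonnegative, and it has total mass one by the symmetry between classes 2 and 3. Lemma B.2 applies, because $\lambda+u\le\rho$, $\lambda\le\rho(1-u)$, and $(1-u)/Z\ge1/6$.

Let the first row of $\Pi^\pm$ be $(1-\epsilon,\ \epsilon/2\pm t,\ \epsilon/2\mp t)$, let the other rows be those of $I$, and pad the models. Only the first sample can distinguish them. Where $p_1>0$, the two perturbations cancel. At the two points where $p_1=0$, the models exchange the masses $\epsilon/4+\delta$ and $\epsilon/4-\delta$, where
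$$\delta=\frac{t(1-\lambda)}Z\le\frac35\,t(1-\rho)\le\frac\epsilon8 .$$
The total divergence is therefore
$$2n\delta\log\frac{\epsilon/4+\delta}{\epsilon/4-\delta}\le\frac{32n\delta^2}\epsilon\le\frac{12\,n\,t^2(1-\rho)^2}\epsilon<\frac12 .$$
Since $\|\Pi^+-\Pi^-\|_\infty=4t$, (C.2) gives $r_n\ge t/3$. ∎
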